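# Least-Regret Strategies in Markov Decision Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a discounted decision problem with finitely many states and actions whose data may vary freely with the history, within a polytope that depends on the current state. The *regret* of a strategy is its largest loss, from the initial state, relative to the value of the true problem. We prove that the least regret over all randomized history-dependent strategies obeys a Bellman equation with two real state variables. A strategy whose regret is at most $1+\varepsilon$ times the least regret can be computed in time polynomial in the input size, the effective horizon, and $1/\varepsilon$. Computing the least regret to a prescribed number of digits is #P-hard, and for pure strategies no such approximation scheme exists unless P = NP.

Keywords: Markov decision problems, minimax regret, robustness, approximation scheme.

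## 1 Introduction

A decision maker usually works with estimated payoffs, transitions, and discount rates, and the errors in these estimates need not be the same after different histories. Oren and Solan [14] called an optimal strategy *robust* if it survives all sufficiently small errors of this kind. They proved that in a finite stationary problem robustness is equivalent to uniqueness, and asked how large the errors may be. Once the errors exceed that threshold, every strategy is suboptimal in some problem that agrees with the estimates, and the decision maker must still choose one. The *regret* of a strategy [16] is the largest amount by which it can fall short of the value of the true problem. We ask how to find a strategy with the least regret.

For example, a retailer may set prices using a model in which demand depends only on the current price and stock. Customers also react to past prices, in ways that she can bound but cannot describe. A different pricing policy would have produced a different history, and hence different errors. She would like a policy that is close to the best one whatever these reactions are.

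The worst-case *payoff* can be maximized by dynamic programming [8, 13]. Regret is harder, because the value of the true problem depends on the data at histories that the decision maker never reaches. When the unknown problem is stationary, minimizing regret is NP-hard [19], even if the uncertainty is independent across state-action pairs [4]. For history-dependent uncertainty the closest results we know are those of Hunter, Pérez, and Raskin [7] and of Cadilhac, Pérez, and van den Bogaard [3]. They treat pure strategies in turn-based games without chance moves, and [3] computes the least regret in polynomial space.

In this note we allow chance moves and randomized strategies. We assume that states and actions are finite, that the errors at different histories do not constrain one another, and that regret is measured from the initial state. We show that the decision maker needs to remember only two real numbers, however many states and actions there are. For polyhedral uncertainty this leads to an approximation scheme that is polynomial in the input size, the effective horizon, and $1/\varepsilon$. Its error is *relative*, so it remains informative when the least regret is very small, and it returns a strategy with no regret whenever one exists. The scheme also applies to regret against an arbitrary opponent in a discounted stochastic game. Two hardness results show that, under standard complexity assumptions, $1/\varepsilon$ cannot be replaced by $\log(1/\varepsilon)$ and randomization cannot be dropped.

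## 2 The Model and the Main Result

Let $S$ be a finite set of states, and let $A_s$ be the finite set of actions at $s\in S$. A *history* is a sequence $h^n=(s^1,a^1,\dots,s^n)$ with $a^k\in A_{s^k}$. Fix $\lambda_0\in(0,1)$ and set $\beta:=1-\lambda_0$. We call $1/\lambda_0$ the *effective horizon*.

The *local data* at $s$ is a triplet $u=(q,r,\lambda)$, where $q(a)$ is a probability distribution over $S$ and $r(a)\in[0,1]$ for each $a\in A_s$, and $\lambda\in[\lambda_0,1)$. We identify $u$ with the vector whose coordinates are
$$c_a:=\lambda r(a),\qquad m_{a,t}:=(1-\lambda)q(a)[t]\qquad(a\in A_s,\ t\in S).$$
In particular, $\sum_t m_{a,t}\le\beta$.

**Definition 1** *An* uncertain decision problem *is a family $U=(U_s)_{s\in S}$, where $U_s$ is a nonempty compact set of local data at $s$. A* decision problem consistent with $U$ *is a function $P$ that assigns an element of $U_{s^n}$ to every history $h^n$.*

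At stage $n$ the decision maker chooses an action $a^n$. Writing $P(h^n)=(q^n,r^n,\lambda^n)$, the next state is drawn according to $q^n(a^n)$. The total payoff is
$$\sum_{n\ge1} r^n(a^n)\,\lambda^n\prod_{k<n}(1-\lambda^k)\in[0,1].$$
The weights in this sum add up to 1, so the restriction of payoffs to $[0,1]$ is only a choice of units. The decision maker knows $U$ and observes the history, but does not know $P$.

**Definition 2** *A* strategy *assigns to every history $h^n$ a probability distribution over $A_{s^n}$. It is* pure *if all these distributions are degenerate, and* stationary *if they depend only on $s^n$.*

Denote by $\Sigma_s$ the set of strategies, and by $\mathcal P_s$ the set of consistent problems, restricted to the histories that start at $s$. For $\sigma\in\Sigma_s$ and $P\in\mathcal P_s$, let $\gamma_P(\sigma)$ be the expected total payoff, and let $v_P:=\sup_\sigma\gamma_P(\sigma)$ be the value. By Kuhn's theorem [10], a lottery over finitely many strategies is equivalent, in all problems simultaneously, to a single strategy.

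**Definition 3** *The* regret *of $\sigma\in\Sigma_s$ and the* least regret *at $s$ are*
$$R(\sigma):=\sup_{P\in\mathcal P_s}\big(v_P-\gamma_P(\sigma)\big),\qquad \rho(s):=\inf_{\sigma\in\Sigma_s}R(\sigma).$$

We say that $U$ is *polyhedral* if for every $s$ we are given finitely many rational polytopes, described by linear inequalities in the coordinates $(c,m)$, whose union has the same convex hull as $U_s$. These descriptions and a rational $\lambda_0$ form the input of our algorithm. Two cases are of particular interest.

- *The $\delta$-ball of [14].* Given a rational stationary problem and a rational $\delta$ with $\delta<\lambda(s)<1-\delta$ for all $s$, let $U_s$ contain all $(q,r,\lambda)$ whose entries are within $\delta$ of the data at $s$. For fixed $\lambda$ the vectors $(c,m)$ form a polytope, and for fixed $(q,r)$ they are affine in $\lambda$. Hence the two polytopes with $\lambda=\lambda(s)\pm\delta$ suffice.
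- *Stochastic games.* Suppose that an opponent moves simultaneously with the decision maker, and let $U_s$ have one element for each of his finitely many actions at $s$. His pure strategies correspond to the consistent problems $P$, and $v_P$ is the payoff of a best reply. He cannot increase the regret by randomizing. If his actions are observed, we record the last one in the state.

The next example shows that a least-regret strategy may have to remember the probabilities of its own past lotteries.

**Example 1** Fix positive integers $k_1,\dots,k_n$, a number $g\in(0,1]$, and $\delta\in(0,\frac1{10}]$. Let $\lambda\equiv\frac12$, and consider the following stationary problem.

- The initial state $s_0$ has one action.
- At stage $i+1$, for $1\le i\le n$, the state is $(i,\xi_i)$, where $\xi_1,\dots,\xi_n$ are independent fair bits. State $(i,0)$ has one action, and state $(i,1)$ has $k_i$ identical actions.
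- At stage $n+2$ the state has two actions, *good* and *bad*. Both lead to an absorbing state with one action.
- The bad action pays $\frac12-4\delta g$, and all other actions pay $\frac12$.

Suppose that the transitions and $\lambda$ are known, while each payoff may have an error of at most $\delta$.

The regret is convex under lotteries, and it does not change when identical actions are relabeled. By averaging over all relabelings, we may restrict attention to strategies $\sigma$ that choose uniformly among identical actions and play the bad action with a probability $\alpha=\alpha(\xi)$. Set $x=x(\xi):=\prod_i k_i^{-\xi_i}$.

Compare $\sigma$ with a pure strategy $\pi$. The difference $\gamma_P(\pi)-\gamma_P(\sigma)$ is largest when the error is $+\delta$ at the history-action pairs that agree with $\pi$, and $-\delta$ elsewhere. Let $y_j$ be the probability, given $\xi$, that the first $j$ actions of $\sigma$ agree with $\pi$. The errors at stage $j$ then contribute $2^{-j}\cdot2\delta(1-y_j)$. For $j\le n+1$ this does not depend on $\pi$, $\alpha$, or $g$. When $\pi$ makes the choice between good and bad that maximizes the difference, the remaining stages contribute $2^{-n-1}\cdot2\delta$ times
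$$\max\{1-x(1-\alpha)+g\alpha,\ \ 1-x\alpha-g(1-\alpha)\}.$$
The unique minimizer is $\alpha=(x-g)^+/(2x)$, and the minimum is $1-x+(x^2-g^2)^+/(2x)$. Therefore
$$\frac{\rho(s_0)}{2\delta}=B+2^{-n-2}\,\mathbf E\left[\frac{(x^2-g^2)^+}{x}\right],\tag{1}$$
where $B$ does not depend on $g$.

For instance, let $n=1$, $k_1=2$, and $g=\frac12$. The bad action must be played with probability $\frac14$ if $\xi_1=0$, and never if $\xi_1=1$, although the stage and the state are the same in both cases. A strategy that maximizes the worst-case payoff never plays it.

In general we summarize a strategy $\sigma\in\Sigma_s$ by
$$L(\sigma):=\inf_{P\in\mathcal P_s}\gamma_P(\sigma),\qquad W(\sigma,x):=\sup_{P\in\mathcal P_s}\big(v_P-x\gamma_P(\sigma)\big)\quad(0\le x\le1).$$
Both lie in $[0,1]$, and $R(\sigma)=W(\sigma,1)$. Say that $\sigma$ *certifies* the point $(x,z,w)\in[0,1]\times\mathbb R^2$ if $z\le xL(\sigma)$ and $w\ge W(\sigma,x)$. Let $K_s$ be the set of points certified by some $\sigma\in\Sigma_s$. Here $x$ stands for the product of the probabilities of the decision maker's past actions. The coordinate $w$ matters if those actions agree with the optimal strategy of the true problem, and $z$ matters if they do not.

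**Definition 4** *Let $C=(C_s)_{s\in S}$ be a family of subsets of $[0,1]\times\mathbb R^2$. The set $\Phi(C)_s$ consists of all $(x,z,w)\in[0,1]\times\mathbb R^2$ for which there are points $(x_a,z_{a,t},w_{a,t})\in C_t$, for $a\in A_s$ and $t\in S$, such that $\sum_a x_a=x$ and, for all $u\in U_s$ and $a\in A_s$,*
$$z\le\sum_b x_bc_b+\sum_{b}\sum_t m_{b,t}z_{b,t},\tag{2}$$
$$w\ge c_a+\sum_t m_{a,t}w_{a,t}-\sum_b x_bc_b-\sum_{b\ne a}\sum_t m_{b,t}z_{b,t}.\tag{3}$$

The following is a principle of optimality for regret. Recursions on sets of promised values go back to Abreu, Pearce, and Stacchetti [1]. They were applied to regret in repeated games in [9], where the dimension grows with the number of actions.

**Theorem 1** *In every uncertain decision problem the sets $K_s$ are closed and convex, $K=\Phi(K)$, and*
$$\rho(s)=\min\{w:(1,0,w)\in K_s\}.$$
*The least regret is attained by a strategy that remembers, besides the current state, only two real numbers, which it updates by a stationary rule.*

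We can now state the main result.

**Theorem 2** *There is a deterministic algorithm that, given a polyhedral uncertain decision problem, a state $s$, and a rational $\varepsilon\in(0,1]$, returns a strategy $\sigma\in\Sigma_s$ and a rational number $w$ such that*
$$\rho(s)\le R(\sigma)\le w\le(1+\varepsilon)\rho(s).$$
*The strategy is given as a finite automaton with random actions and transitions. The running time is polynomial in the input length, $1/\lambda_0$, and $1/\varepsilon$.*

Two natural improvements of Theorem 2 are computationally hard.

**Theorem 3** *(a) The following problem is #P-hard under polynomial-time Turing reductions. Given a stationary problem with $\lambda\equiv\frac12$, a rational $\delta\in(0,\frac1{10}]$, a state $s$, and an integer $b$ in unary, compute $\rho(s)$ for the $\delta$-ball to within $2^{-b}$.*

*(b) For polyhedral uncertain decision problems with $\lambda\equiv\frac12$, it is NP-hard to approximate the least regret of pure strategies within any factor smaller than $6/5$.*

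The proofs begin with a one-stage decomposition. A strategy $\sigma\in\Sigma_s$ consists of a distribution $\alpha$ over $A_s$ and continuations $\sigma_{a,t}\in\Sigma_t$. A problem $P\in\mathcal P_s$ consists of $u\in U_s$ and continuations $P_{a,t}\in\mathcal P_t$, which can be chosen independently. With $Q_P(a):=c_a+\sum_t m_{a,t}v_{P_{a,t}}$ we have
$$v_P=\max_aQ_P(a),\qquad\gamma_P(\sigma)=\sum_b\alpha_b\Big(c_b+\sum_t m_{b,t}\gamma_{P_{b,t}}(\sigma_{b,t})\Big),\tag{4}$$
and consequently
$$v_P-\gamma_P(\sigma)=\sum_b\alpha_b\big(v_P-Q_P(b)\big)+\sum_{b,t}\alpha_bm_{b,t}\big(v_{P_{b,t}}-\gamma_{P_{b,t}}(\sigma_{b,t})\big).\tag{5}$$
All terms in (5) are nonnegative. Set $V^-(s):=\sup_{\sigma\in\Sigma_s}L(\sigma)$.

**Lemma 1** *For every $\sigma\in\Sigma_s$ and $x\in[0,1]$,*
$$L(\sigma)=\min_{u\in U_s}\sum_b\alpha_b\Big(c_b+\sum_t m_{b,t}L(\sigma_{b,t})\Big),\tag{6}$$
$$W(\sigma,x)=\max_{u\in U_s,\,a\in A_s}\Big(c_a+\sum_t m_{a,t}W(\sigma_{a,t},x\alpha_a)-x\sum_b\alpha_bc_b-x\sum_{b\ne a}\sum_t\alpha_bm_{b,t}L(\sigma_{b,t})\Big),\tag{7}$$
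$$R(\sigma)\ge\max_{u\in U_s}\sum_{b,t}\alpha_bm_{b,t}R(\sigma_{b,t}),\tag{8}$$
$$R(\sigma)\ge V^-(s)-L(\sigma)\ge0.\tag{9}$$

**Proof.** For (6), minimize the second formula in (4) separately over each $P_{b,t}$. For (7), fix $u$ and $a$ and maximize $Q_P(a)-x\gamma_P(\sigma)$. The problem $P_{a,t}$ enters only through the term
$$m_{a,t}\big(v_{P_{a,t}}-x\alpha_a\gamma_{P_{a,t}}(\sigma_{a,t})\big),$$
and for $b\ne a$ the problem $P_{b,t}$ enters only through $-x\alpha_bm_{b,t}\gamma_{P_{b,t}}(\sigma_{b,t})$. Maximizing these terms separately gives (7). For (8), drop the first sum in (5) and maximize over each $P_{b,t}$. Finally, (9) holds because $v_P\ge V^-(s)$ for every $P\in\mathcal P_s$. ∎

For a pure strategy and $x=1$, Eq. (7) says that once two plays separate, the adversary helps one and hurts the other. This observation underlies [3, 7]. A randomized strategy separates from its competitor only gradually, and the variable $x$ records how much of it has not yet separated.

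**Proof of Theorem 1.** The set $\Sigma_s$ is compact in the product topology, and the functions $(\gamma_P)_{P\in\mathcal P_s}$ are equicontinuous because $\lambda\ge\lambda_0$. Hence $L$ and $W$ are continuous and $K_s$ is closed. The formula for $\rho(s)$ follows, since $L\ge0$.

Suppose that $\sigma_i$ certifies $(x_i,z_i,w_i)$, and let $(x,z,w)$ be a convex combination of these points with weights $p_i$. If $x>0$, let $\sigma$ select $\sigma_i$ with probability $p_ix_i/x$. If $x=0$, let $\sigma$ be arbitrary. In both cases $x\gamma_P(\sigma)=\sum_ip_ix_i\gamma_P(\sigma_i)$ for all $P$, so $\sigma$ certifies $(x,z,w)$. Thus $K_s$ is convex.

If $\sigma$ certifies $(x,z,w)$, then by (6) and (7) the numbers
$$x_a=x\alpha_a,\qquad z_{a,t}=x_aL(\sigma_{a,t}),\qquad w_{a,t}=W(\sigma_{a,t},x_a)$$
satisfy (2) and (3). Hence $K_s\subseteq\Phi(K)_s$. Conversely, let $(x,z,w)\in\Phi(K)_s$. Choose $\alpha$ with $x\alpha_a=x_a$ for all $a$, and let $\sigma_{a,t}$ certify $(x_a,z_{a,t},w_{a,t})$. By (6) and (7), the resulting strategy certifies $(x,z,w)$.

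It remains to construct the strategy. For $0\le z\le xV^-(s)$ set $F_s(x,z):=\min\{w:(x,z,w)\in K_s\}$, and fix numbers that witness $(x,z,F_s(x,z))\in\Phi(K)_s$. We may raise each negative $z_{a,t}$ to 0 and then lower $w_{a,t}$ to $F_t(x_a,z_{a,t})$. These changes preserve membership in $K_t$ as well as (2) and (3). Let $\sigma[s,x,z]$ play $a$ with probability $x_a/x$, arbitrarily if $x=0$, and continue at state $t$ with $\sigma[t,x_a,z_{a,t}]$.

Let $D\in[0,1]$ be the least number such that $z\le x\big(L(\sigma[s,x,z])+D\big)$ for all $(s,x,z)$. By (2) and (6), $D\le\beta D$, so $D=0$. Let $D'\in[0,1]$ be the least number such that $W(\sigma[s,x,z],x)\le F_s(x,z)+D'$ for all $(s,x,z)$. By (3), (7), and $D=0$, we have $D'\le\beta D'$, so $D'=0$. Hence $\sigma[s,1,0]$ has regret $\rho(s)$. ∎

To prove Theorem 2 we first allow an additive error, at a cost that is only polylogarithmic.

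**Theorem 4** *Given a polyhedral uncertain decision problem and rationals $\varepsilon,\kappa\in(0,1]$, one can compute for every $s\in S$ a finite automaton $\sigma_s\in\Sigma_s$ and a rational number $w_s$ such that*
$$R(\sigma_s)\le w_s\le(1+\varepsilon)\rho(s)+\kappa.$$
*The running time is polynomial in $1/\lambda_0$, $1/\varepsilon$, and the input length, which includes the binary encodings of $\varepsilon$ and $\kappa$.*

We will iterate $\Phi$ and keep only a few points after each iteration. Geometric grids are a standard tool for this in one-dimensional dynamic programs [6], and grids of likelihood ratios were used in [5]. Here it is not enough to approximate $L$ and $W$ with a small relative error, because (7) subtracts quantities that may be much larger than the regret. Instead, we measure the error made on each strategy against the regret of that same strategy.

**Definition 5** *Let $\theta,\zeta\ge0$, and write $e(\sigma):=\theta R(\sigma)+\zeta$. A family $C$ is* $(\theta,\zeta)$-accurate *if for every $s\in S$, $\sigma\in\Sigma_s$, and $x\in[0,1]$,*
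$$\big(x,\ \ xL(\sigma)-xe(\sigma),\ \ W(\sigma,x)+xe(\sigma)+\zeta\big)\in C_s.\tag{10}$$

**Lemma 2** *If $C$ is $(\theta,\zeta)$-accurate, then $\Phi(C)$ is $(\theta,\beta\zeta)$-accurate.*

**Proof.** Given $\sigma$ and $x$, set $x_b:=x\alpha_b$, and let $(x_b,z_{b,t},w_{b,t})$ be the point (10) for $\sigma_{b,t}$ and $x_b$. By (8), for every $u\in U_s$,
$$\sum_{b,t}x_bm_{b,t}\,e(\sigma_{b,t})\le x\big(\theta R(\sigma)+\beta\zeta\big)=:E.$$
By (6), the right-hand side of (2) is at least $xL(\sigma)-E$. By (7), the right-hand side of (3) is at most $W(\sigma,x)+E+\beta\zeta$. ∎

Fix $\eta\in(0,1]$ and $\omega\in(0,\frac1{16}]$. Let $J$ be the least integer with $\omega(1+\eta)^J\ge1/\omega$, and define
$$\Gamma:=\{\omega(1+\eta)^j:0\le j\le J\},\qquad X:=\{0,1\}\cup\Big\{\frac d{1+d}:d\in\Gamma\Big\}.$$
Thus the odds $x/(1-x)$ of the interior points of $X$ form a geometric sequence.

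**Lemma 3** *Let $x'<x''$ be consecutive points of $X$, and let $x=px'+(1-p)x''$ with $p\in[0,1]$. Then for every strategy $\sigma$,*
$$pW(\sigma,x')+(1-p)W(\sigma,x'')\le W(\sigma,x)+\eta xR(\sigma)+\omega.$$

**Proof.** If $x'=0$ or $x''=1$, then $x''-x'\le\omega$, and the claim holds because $W(\sigma,\cdot)$ is 1-Lipschitz. Otherwise, let $o'\le o\le o''$ be the odds of $x'$, $x$, and $x''$, so that $o''\le(1+\eta)o$. Define
$$\psi(y):=\sup_P\Big(v_P+y\big(v_P-\gamma_P(\sigma)\big)\Big).$$
Since $0\le v_P-\gamma_P(\sigma)\le R(\sigma)$, the function $\psi$ is nondecreasing and $R(\sigma)$-Lipschitz. Moreover, $W(\sigma,x)=(1-x)\psi(o)$, and likewise for $x'$ and $x''$. The left-hand side of the claim is therefore at most
$$(1-x)\psi(o'')\le(1-x)\big(\psi(o)+\eta oR(\sigma)\big)=W(\sigma,x)+\eta xR(\sigma).\qquad∎$$

Call a set *comprehensive* if it is preserved by decreasing $z$ and by increasing $w$. The set *generated* by finitely many points is the smallest convex comprehensive set that contains them.

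Fix numbers $\overline V(s)\in[V^-(s),V^-(s)+\omega]$, and let $C$ be a family of convex comprehensive sets. For $s\in S$, $x\in X$, and $d\in\Gamma$, take the least multiple $w$ of $\omega$ in $[0,9]$, if there is one, for which
$$\big(x,\ x(\overline V(s)-d),\ w\big)\in C_s.\tag{11}$$
Let $\Psi(C)_s\subseteq C_s$ be the set generated by these points.

**Lemma 4** *Let $C$ be a $(\theta,\zeta)$-accurate family of convex comprehensive sets, with $\theta\le1$ and $\zeta\le3$. Then $\Psi(C)$ is $(\theta',\zeta')$-accurate, where*
$$1+\theta'=(1+\eta)(1+\theta),\qquad\zeta'=(1+\eta)\zeta+2\omega.$$

**Proof.** Fix $\sigma\in\Sigma_s$ and $x\in[0,1]$. Write $L=L(\sigma)$, $R=R(\sigma)$, $e=\theta R+\zeta\le4$, and
$$e':=\theta'R+\zeta'=e+\eta(R+e)+2\omega.$$
Set $d_0:=\overline V(s)-L+e$. By (9),
$$0\le d_0\le R+e+\omega\le6\le1/\omega.$$
The least $d\in\Gamma$ with $d\ge d_0$ satisfies $d\le(1+\eta)d_0+\omega$. Hence
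$$L-e'\le\overline V(s)-d\le L-e.\tag{12}$$

Let $y\in X$. By (10) and the right inequality in (12), the set $C_s$ contains
$$\big(y,\ y(\overline V(s)-d),\ W(\sigma,y)+ye+\zeta\big).$$
The last coordinate lies in $[0,8]$. So the generator associated with $(y,d)$ exists, and its last coordinate is at most $W(\sigma,y)+ye+\zeta+\omega$.

Apply this to two consecutive points of $X$ that enclose $x$, and take the convex combination whose first coordinate is $x$. Its second coordinate is $x(\overline V(s)-d)$, which is at least $xL-xe'$ by (12). By Lemma 3, its third coordinate is at most
$$W(\sigma,x)+\eta xR+xe+\zeta+2\omega\le W(\sigma,x)+xe'+\zeta'.$$
Since $\Psi(C)_s$ is comprehensive, the claim follows. ∎

**Proof of Theorem 4.** Set
$$T:=\lceil1/\lambda_0\rceil\cdot\lceil\log_2(8/\kappa)\rceil,\qquad\eta:=\frac{\varepsilon}{2T},\qquad\omega:=\frac{\kappa}{16T}.$$
Then $\beta^T\le\kappa/8$ and $(1+\eta)^T\le\exp(\varepsilon/2)\le1+\varepsilon\le2$. Let $C^0_s$ be generated by $(0,0,1)$ and $(1,0,1)$, and define
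$$C^{k+1}:=\Psi(\Phi(C^k))\qquad(0\le k<T).$$
The sets $\Phi(C^k)_s$ are convex and comprehensive by Definition 4. Every strategy certifies every point of $C^0_s$. Since $\Phi$ is monotone and $\Phi(K)=K$, we have $C^k_s\subseteq K_s$ for all $k$.

*Accuracy.* The family $C^0$ is $(0,1)$-accurate. By Lemmas 2 and 4 and induction, $C^k$ is $(\theta_k,\zeta_k)$-accurate with
$$\theta_k=(1+\eta)^k-1\le\varepsilon,\qquad\zeta_k\le(1+\eta)^k(\beta^k+2k\omega)\le3.$$
In particular $\zeta_T\le\kappa/2$. Apply (10) with $x=1$ to a least-regret strategy. It shows that $C^T_s$ contains a point $(1,z,w)$ with
$$w\le(1+\theta_T)\rho(s)+2\zeta_T\le(1+\varepsilon)\rho(s)+\kappa.$$
A convex combination of generators has first coordinate 1 only if all the generators in it do. Hence some generator $(1,z_s,w_s)$ of $C^T_s$ satisfies the same bound. We select the one with the least $w_s$.

*Running time.* By (6), $V^-$ is the fixed point of the monotone $\beta$-contraction
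$$V\mapsto\Big(\max_\alpha\min_{u\in U_s}\sum_b\alpha_b\Big(c_b+\sum_tm_{b,t}V(t)\Big)\Big)_{s\in S}.$$
Start from $V\equiv1$, and round up to a multiple of $\lambda_0\omega/2$ after each step. After $O(\lambda_0^{-1}\log(1/\omega))$ steps we obtain a suitable $\overline V$.

Each such step is a linear program for each state, and so is the minimization of $w$ subject to (11) with $C=\Phi(C^k)$. Indeed, membership in $C^k_t$ is expressed using one weight for each generator. The constraints that must hold for all $u\in U_s$ are affine in $u$, so it is equivalent to impose them on each of the given polytopes. Their coefficients are affine in the unknowns, so linear programming duality replaces each of them by polynomially many linear constraints in additional variables.

We have $J=O(\eta^{-1}\log(1/\omega))$, and each $C^k_s$ has $O(J^2)$ generators. Because of the rounding, the coordinates of all generators have polynomial encoding length, with a bound that does not depend on $k$. The algorithm therefore solves polynomially many linear programs of polynomial size, which takes polynomial time [17].

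*The automaton.* Its memory states are the generators of $C^0,\dots,C^T$ whose first coordinate is positive. At a generator $(x,z,w)$ of $C^{k+1}_s$, the linear program supplies numbers $x_a$. For each $(a,t)$ it also supplies weights $p_i$ on the generators $(x^i,z^i,w^i)$ of $C^k_t$, with $\sum_ip_ix^i=x_a$. The automaton plays $a$ with probability $x_a/x$. If the next state is $t$, it moves to the $i$th generator with probability $p_ix^i/x_a$. From a generator of $C^0$ it follows a fixed stationary strategy.

These are the two operations used in the proof of Theorem 1 to show that $K_s$ is convex and contains $\Phi(K)_s$. By induction on $k$, the automaton started at a generator certifies that generator. Started at $(1,z_s,w_s)$, it has regret at most $w_s$. ∎

To remove $\kappa$ we show that the least regret cannot be both positive and extremely small.

**Proof of Theorem 2.** We first find a number $\mu\in(0,1]$, of polynomial encoding length, with the following properties.

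(i) For all $s,a,t$, the number $\max_{u\in U_s}m_{a,t}$ is either 0 or at least $\mu$.

(ii) The regret of a pure stationary strategy, from any state, is either 0 or at least $\mu$.

Property (i) can be met because the vertices of the given polytopes have polynomial encoding length [17]. For (ii), let $\pi$ be pure and stationary. Denote its worst-case payoff and its regret from $s$ by $L_\pi(s)$ and $R_\pi(s)$, and set $V^+(s):=\sup_{P\in\mathcal P_s}v_P$. Writing $m_a:=(m_{a,t})_{t\in S}$, Eqs. (6) and (7) give
$$V^+(s)=\max_{u,a}\,(c_a+m_a\cdot V^+),\qquad L_\pi(s)=\min_u\,(c_{\pi(s)}+m_{\pi(s)}\cdot L_\pi),$$
$$R_\pi(s)=\max_u\max\Big\{m_{\pi(s)}\cdot R_\pi,\ \max_{a\ne\pi(s)}\big(c_a+m_a\cdot V^+-c_{\pi(s)}-m_{\pi(s)}\cdot L_\pi\big)\Big\}.$$
Every extremum over $u$ equals the value at a vertex of one of the given polytopes. After we fix these vertices and the maximizing alternatives, each of $V^+$, $L_\pi$, and $R_\pi$ in turn solves a linear system of polynomial encoding length. These systems are nonsingular because $\beta<1$. Cramer's rule now gives an explicit $\mu$ that serves for all $\pi$.

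Let $\bar a:=\max_s|A_s|$, and set
$$M:=1+\frac{2\bar a}{\mu},\qquad\kappa_0:=\frac{\mu\lambda_0}{2\bar aM^{|S|}}.$$
The number $\kappa_0$ has polynomial encoding length. Apply Theorem 4 with relative error $\varepsilon/2$ and additive error $\varepsilon\kappa_0/4$, to obtain $(\sigma_t,w_t)_{t\in S}$.

Suppose first that $w_s>\kappa_0$. Then $\frac32\rho(s)>\frac34\kappa_0$, so the additive error is less than $\varepsilon\rho(s)/2$. Hence $w_s\le(1+\varepsilon)\rho(s)$, and we return $(\sigma_s,w_s)$.

Suppose now that $w_s\le\kappa_0$. For each state $t$ let $\pi(t)$ be a most likely first action of $\sigma_t$, so that its probability is at least $1/\bar a$. We show that $R_\pi(s)=0$, and then we may return $(\pi,0)$.

The sets $Z_j:=\{t:w_t\le M^j\kappa_0\}$ increase with $j$, and $s\in Z_0$. Hence $Z_j=Z_{j+1}$ for some $j<|S|$. Let $t\in Z_j$, and suppose that $m_{\pi(t),t'}>0$ for some $u\in U_t$. By (8) and (i),
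$$\frac{\mu}{\bar a}\,\rho(t')\le R(\sigma_t)\le M^j\kappa_0.$$
It follows that $w_{t'}\le2\rho(t')+\kappa_0\le M^{j+1}\kappa_0$, so $t'\in Z_j$. Thus $\pi$ never leaves $Z_j$, in any consistent problem.

Applying (5) to $\sigma_t$ gives $v_P-Q_P(\pi(t))\le\bar aM^j\kappa_0$ for all $t\in Z_j$ and $P\in\mathcal P_t$. Applying (5) to $\pi$ then gives
$$\max_{t\in Z_j}R_\pi(t)\le\bar aM^j\kappa_0+\beta\max_{t\in Z_j}R_\pi(t).$$
Therefore $R_\pi(s)\le\bar aM^j\kappa_0/\lambda_0<\mu$, and (ii) implies that $R_\pi(s)=0$. ∎

The first reduction below counts subsets with a given product, an idea that was used for the total variation distance in [2].

**Proof of Theorem 3.** (a) Counting the perfect matchings of a graph is #P-hard [18]. Given a graph with $n\ge1$ edges, label its vertices by the first primes. Let $k_i$ be the product of the two labels on the $i$th edge, and let $N$ be the product of all labels. The numbers $k_i$ are polynomially bounded, so Example 1 has polynomially many states and actions. In that example $x(\xi)=1/N$ if and only if $\{i:\xi_i=1\}$ is a perfect matching.

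Consider the function
$$f(\tau):=\mathbf E\left[\frac{(x^2-\tau)^+}{x}\right].$$
It is piecewise linear, and its slope changes only at points $1/\ell^2$ with $\ell$ an integer. At $1/N^2$ the slope increases by $N2^{-n}$ times the number of perfect matchings. This number is therefore determined by the values $f(g^2)$, up to a common additive constant, at
$$g=\frac1{N-1},\quad\frac1N,\quad\frac1{N+1}.$$
The three points $g^2$ are at least $(N+1)^{-3}$ apart, so polynomially many binary digits of these values suffice. By (1), it is enough to compute polynomially many digits of $\rho_0/(2\delta)$ for each of the three values of $g$, where $\rho_0$ is the least regret in Example 1.

The $\delta$-ball also allows errors in the transitions and in $\lambda$. Let $P$ be in the ball, and let $P'$ have the payoffs of $P$ and the original transitions and discounting. Subtract $\frac12$ from all payoffs, so that all stage payoffs and continuation payoffs lie in $[-5\delta,5\delta]$. Let $D$ be the supremum, over strategies and histories, of the absolute difference between the continuation payoffs in $P$ and in $P'$. By (4),
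$$D\le10\delta^2+\tfrac52|S|\delta^2+\tfrac12D,$$
so $D\le(20+5|S|)\delta^2$. Hence the least regret $\rho$ for the ball satisfies
$$\Big|\frac{\rho}{2\delta}-\frac{\rho_0}{2\delta}\Big|\le\frac{2D}{2\delta}\le(20+5|S|)\delta.$$
Take $\delta=2^{-b/2}$ with $b$ even. An approximation of $\rho$ to within $2^{-b}$ then gives $\rho_0/(2\delta)$ to within $(21+5|S|)2^{-b/2}$. For a polynomially large $b$, three such approximations determine the number of perfect matchings.

(b) It is NP-complete to decide whether the vertices of a 3-uniform hypergraph can be colored with two colors so that no edge is monochromatic [11]. Given a hypergraph, we construct a problem in which payoffs are nonzero only at stage 2, after which the play is absorbed. The initial state has two actions.

- *Out* leads to a state with one action, whose payoff lies in $[0,\frac23]$.
- *In* leads to a uniformly chosen vertex of an unknown edge. At each vertex there is a *safe* action that pays $\frac13$ and a *risky* action whose payoff lies in $[0,1]$.

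We omit the common weight $\frac14$ of stage 2. At a vertex, the safe action has worst-case payoff $\frac13$ and regret $\frac23$. The risky action has worst-case payoff 0 and regret $\frac13$.

A pure strategy that plays *Out* has regret 1. A pure strategy that plays *In* colors each vertex safe or risky. If $j_e$ is the number of safe vertices in the edge $e$, then by (7) its regret is
$$\max\Big\{\frac23-\frac19\min_ej_e,\ \ \frac13+\frac19\max_ej_e\Big\}.$$
This is at most $\frac59$ if no edge is monochromatic, and it equals $\frac69$ otherwise. ∎

History dependence is what makes Theorem 2 possible. The continuation problems after two different actions can be chosen independently, even when they start at the same state, and Lemma 1 rests on this. It does not make the one-stage losses $v_P-Q_P(a)$ independent across stages, since the loss at one history is determined by the data at later ones. For this reason a scalar recursion that adds up worst one-stage losses, as in [15], gives only an upper bound in our model. That randomization can make minimax regret easier to compute was observed for one-stage combinatorial problems in [12].

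Robustness in the sense of [14] is the case of zero regret. If $\rho(s)=0$ for all $s$, then the proof of Theorem 2 produces one pure stationary strategy with no regret from any state. Every continuation of a consistent problem is consistent, so this strategy is optimal after every history in every consistent problem. For the $\delta$-ball, Theorem 2 thus recovers the robust optimal strategy when $\delta$ is below the robustness radius. Above the radius it finds a strategy whose regret is within a factor $1+\varepsilon$ of the least possible.

Two questions remain open. We do not know whether the running time can be made polynomial in $\log(1/\lambda_0)$. Nor do we know whether a similar scheme exists when a randomized strategy must have small regret after every history, and not only from the initial state.
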